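\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4,amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\bb}{\mathcal B}
\newcommand{\ii}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\nn}{\mathcal N}
\newcommand{\den}[1]{\langle #1\rangle}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\overset{\mathcal P}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\title{Maximum likelihood for jump-diffusions\\ with an arbitrary jump distribution}
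\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Likelihood theory is developed for ergodic jump-diffusions observed at $n$ time points with step $\Delta_n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. No smoothness is required of the L\'evy measure. It may be infinite, atomic or singular, and the support of the jumps may move with the parameter. For a class of jump coefficients which includes the usual L\'evy-driven equations, it is shown that the model is locally asymptotically normal, and that the exact maximum likelihood estimator is efficient, whenever $n\Delta_n^2\geq n^\varepsilon$ for some $\varepsilon>0$. This requirement of slow sampling is necessary: for every other sampling scheme, there is a L\'evy measure for which local asymptotic normality fails. For unrestricted jump coefficients, the critical quantity is $n\Delta_n^3$. The optimal rates for jump parameters fill the range from $\sqrt{n\Delta_n}$ to $\sqrt n$. A criterion is given for the first of these rates to be optimal, together with a formula for the Fisher information at faster rates.
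\end{abstract}

\section{Introduction}
Diffusions with jumps are used to describe systems in which small, continual fluctuations are interrupted by occasional shocks. The laws assigned to the shocks vary a great deal. They may have a smooth density, as in option pricing \cite{merton}, or take a few fixed values, as in models of neuronal input \cite{giraudo}. They may have an unknown minimal size, and in several dimensions they may be confined to an unknown subspace. Efficiency theory for discrete-time observations has concentrated on the first of these situations.
\medskip

For ergodic diffusions without jumps, local asymptotic normality (LAN) was established in \cite{gobet}, and the exact maximum likelihood estimator is studied in \cite{nguyen}. In the presence of jumps, threshold contrast functions were proposed in \cite{shimizu, ogiharayoshida, amorino}. LAN for a drift parameter was proved in \cite{kohatsu} for a finite L\'evy measure, and the case of a general driving L\'evy process was pointed out there as an open problem. In \cite{ogiharauehara}, LAN was obtained jointly for drift, diffusion and jump parameters. The jumps in that paper are additive and have a regular density with a fixed support, and the sampling condition implies $n\Delta_n^2\to0$. For L\'evy processes with Brownian and stable components, the Fisher information and LAN are treated in \cite{aitsahalia, bayraktar}. Finally, \cite{clement} shows that finitely many individual jumps on a fixed time interval can be estimated at the rate $\sqrt n$, and no faster.
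\medskip

We consider an ergodic process in $\RR^m$ which solves
\begin{equation}\label{sde}
dX_t=a(X_t,\theta)\,dt+b(X_t,\theta)\,dW_t+\int_E c(X_{t-},z,\theta)\,\big(N^\theta(dt,dz)-\nu(dz)\,dt\big)
\end{equation}
for $\theta\in\Theta\subseteq\RR^d$. Here $W$ is an $m$-dimensional Wiener process, $\nu$ is a $\sigma$-finite measure on a Polish space $E$, and $N^\theta$ is an independent Poisson random measure with intensity $q(z,\theta)\nu(dz)\,dt$. The data are $X_i^n=X_{i\Delta_n}$, $i=0,\dots,n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. The true parameter is denoted by $\theta_0$.
\medskip

Jakobsen and S{\o}rensen \cite{js} studied this model for $m=1$ and finite $\nu$. They showed that smooth approximate martingale estimating functions yield the rate $\sqrt{n\Delta_n}$, whatever the shape of the jump law. To discuss efficiency, they added the assumption that the jump laws form a regular dominated family \cite[Assumption 4.1]{js}, and conjectured that $\sqrt{n\Delta_n}$ is the optimal rate for jump parameters. They also observed that the score function is not smooth enough for their theory, and asked whether it can be covered. Their work thus leads to two questions. What is the best possible accuracy in the general model, where the jump law need not be regular? Does the maximum likelihood estimator attain it?
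\medskip

Our first result is that both questions can be answered for all jump laws at once, provided that the sampling is \emph{slow}. Suppose that jumps of equal size respond equally to a change of the parameter (Condition~\ref{transport}). This is the case when $c=c_0(x,\theta)+c_1(x,\theta)z$ with $c_1$ of full column rank. If
\begin{equation}\label{introslow}
n\Delta_n^2\geq n^\varepsilon\quad\text{for some $\varepsilon>0$ and all large $n$,}
\end{equation}
then the model is LAN when normalised by its Fisher information. The global maximum likelihood estimator is efficient, and Wilks' theorem holds. We also show that if \eqref{introslow} fails, then LAN fails for some Ornstein--Uhlenbeck process with compound Poisson jumps, however the parameter is normalised. For $\Delta_n=n^{-\gamma}$, LAN therefore holds for every jump law if and only if $\gamma<1/2$. Without Condition~\ref{transport}, the critical exponent is $1/3$. These restrictions point in the opposite direction to the customary condition $n\Delta_n^2\to0$.
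\medskip

Next, we study the size of the Fisher information. We give a necessary and sufficient condition for it to be of order $n\Delta_n$. For finite $\nu$, we approximate it by the information of an explicit Gaussian mixture. Every rate $\sqrt{n\Delta_n^{\kappa}}$, $0\leq\kappa\leq1$, turns out to be optimal for some jump law. For the location of the jumps, the information of order $n$ is, on a logarithmic average, the jump intensity times the codimension of the jump law.
\medskip

The role of \eqref{introslow} may be understood as follows. An increment containing a jump equals that jump plus Brownian noise of size $\sqrt{\Delta_n}$. The likelihood is therefore smooth on the scale $\sqrt{\Delta_n}$, however rough the jump law is. On the other hand, the data always locate the parameter to within $(n\Delta_n)^{-1/2}$, and \eqref{introslow} says that this second scale is the finer one. The difficulty is that the information has no known order of magnitude, so the higher derivatives of the likelihood must be bounded in terms of the information itself. We achieve this by converting derivatives in $\theta$ into derivatives in space, and applying a Bernstein-type inequality weighted by the transition density.
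\medskip

Several ingredients have predecessors. Representing the score by Malliavin calculus is the method of \cite{gobet}. For independent observations of location, \cite{gupta} shows that deliberately added Gaussian noise yields guarantees in terms of a smoothed Fisher information, for any distribution. Weighted norms of derivatives of Gaussian mixtures were estimated by repeated integration by parts in \cite{jiang}. The global part of our proof uses the bracketing argument of \cite{wong}.
\medskip

Section~\ref{sec:prelim} introduces notation and assumptions. Section~\ref{sec:general} states the theorems on LAN and maximum likelihood, and their sharpness. Section~\ref{sec:rates} deals with the Fisher information and gives examples. Section~\ref{sec:proofs} lists the main lemmas, deduces the theorems from them, and then proves the lemmas. Appendix~\ref{app} supplies the Malliavin calculus and two inequalities on which the lemmas rest.

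\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\top$ for transposition, $I_m$ for the identity matrix, and $\|\cdot\|_r$ for the $L^r$-norm of a random variable. For $u\in\RR^d$, put $\partial_u=\sum_l u_l\partial_{\theta_l}$. An omitted parameter argument means evaluation at $\theta_0$, after any differentiation. We may assume that $1/n\leq\Delta_n\leq1$.

The letter $C$ denotes a generic positive constant, and $R(x)$ a generic function of the form $C(1+|x|)^C$. The letter $\zeta$ denotes a generic non-negative function on $E$ which belongs to $L^r(\nu)$ for all $r\in[2,\infty)$. These objects may depend on exponents and on orders of differentiation. They never depend on $n$, on the step $\Delta\in(0,1]$, on $\theta$, or on the direction $u$.

\subsection{Model}
The set $\Theta$ is open, bounded and convex, and $\theta_0\in\Theta$.

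\begin{assumption}\label{ass:coef}
The functions $a,b,c,q$ are measurable, and infinitely differentiable in $(x,\theta)$ for $\theta$ in a neighbourhood of $\overline\Theta$. On this neighbourhood, the following holds.
\begin{enumerate}
\item Each partial derivative, including that of order zero, is bounded by $R(x)$ in the case of $a$ and $b$, by $R(x)\zeta(z)$ in the case of $c$, and by $\zeta(z)$ in the case of $q-1$. Moreover, $C^{-1}\leq q\leq C$.
\item $|\partial_xa|+|\partial_xb|\leq C$ and $|\partial_xc|\leq\zeta(z)$.
\item The matrix $b$ is symmetric and positive definite with $|b^{-1}|\leq R(x)$, and $|(I_m+\partial_xc)^{-1}|\leq C+\zeta(z)$.
\end{enumerate}
\end{assumption}

The last bound is the usual condition for an invertible flow. It is void when $c$ does not depend on $x$. We may replace $\nu$ by $q(\cdot,\theta_0)\nu$ and absorb the change of compensator into $a$. Hence we assume from now on that $q(\cdot,\theta_0)=1$. Let $P^\theta_t$ be the transition semigroup. Its generator is
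\[
\LL_\theta\psi(x)=\partial\psi(x)\,a+\tfrac12\tr\big(b^2\partial^2\psi(x)\big)+\int_E\big[(\psi(x+c)-\psi(x))\,q-\partial\psi(x)\,c\big]\,\nu(dz).
\]

\begin{assumption}\label{ass:erg}
The law of $X_0$ does not depend on $\theta$. Under $\theta_0$, $\sup_t\EE|X_t|^r<\infty$ for all $r\geq1$, and there is an invariant probability measure $\pi$ such that $\|P_t(x,\cdot)-\pi\|_{TV}\leq R(x)e^{-t/C}$.
\end{assumption}

Sufficient conditions can be found in \cite{masuda}. The next assumption says that the generator identifies the parameter, both globally and to first order.

\begin{assumption}\label{ass:id}
For each $\theta\in\overline\Theta\setminus\{\theta_0\}$, there is $\psi\in C_c^\infty(\RR^m)$ with $\pi(\LL_\theta\psi\neq\LL\psi)>0$. For each $u\neq0$, there is $\psi\in C_c^\infty(\RR^m)$ with $\pi(\partial_u\LL\psi\neq0)>0$.
\end{assumption}

Assumptions~\ref{ass:coef}--\ref{ass:id} are in force throughout the paper. The following condition is imposed only where stated.

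\begin{condition}\label{transport}
There is a matrix-valued function $v$ such that
\[
\partial_\theta c(x,z,\theta_0)=v\big(x,c(x,z,\theta_0)\big)\quad\text{for all $x$ and $z$.}
\]
It satisfies $|v(x,0)|\leq R(x)$ and, for each $\tau\in(0,1)$,
\[
|v(x,w)-v(x,w')|\leq R(x)R(w)R(w')\,|w-w'|^\tau .
\]
\end{condition}

This is a condition on the jump coefficient, and it does not involve $\nu$. It holds with $v$ affine in $w$ if $c=c_0(x,\theta)+c_1(x,\theta)z$, where $c_0$, $c_1$, their $\theta$-derivatives and a left inverse of $c_1$ are bounded by $R(x)$. It also covers an unknown activity index. Indeed, $c=\operatorname{sgn}(z)|z|^{1/\theta}$ and $\nu(dz)=z^{-2}dz$ on $[-1,1]$ give truncated stable jumps of index $\theta$, with $v=-\theta_0^{-1}w\log|w|$.

Define the \emph{resolution} $\rho$, written $\rho_n$ when $\Delta=\Delta_n$, by
\[
\rho=\sqrt\Delta\quad\text{if Condition~\ref{transport} holds,}\qquad \rho=\Delta\quad\text{otherwise.}
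\]

\subsection{Likelihood and Fisher information}
By Lemma~\ref{calculus}, $P^\theta_\Delta(x,\cdot)$ has a density $p_\theta(x,y)$ which is smooth in $(y,\theta)$. Its dependence on $\Delta$ is suppressed, and $p=p_{\theta_0}$. The log-likelihood function is
\[
\ell_n(\theta)=\sum_{i=1}^n\log p_\theta(X_{i-1}^n,X_i^n).
\]
The model is LAN at $\theta_0$, with normalising matrices $r_n\to0$, if there are random vectors $\Xi_n\tod\nn_d(0,I_d)$ such that
\[
\ell_n(\theta_0+r_nh_n)-\ell_n(\theta_0)=h_n^\top\Xi_n-\tfrac12|h_n|^2+o_P(1)
\]
under $\theta_0$, for every bounded sequence $h_n$. An estimator with $r_n^{-1}(\hat\theta_n-\theta_0)=\Xi_n+o_P(1)$ is then regular and attains the bound of the convolution theorem \cite{lecam}. We call it efficient.

For fixed $x$ and $\Delta$, put
\[
\|g\|_*^2=\int_{\{p>0\}}\frac{g(y)^2}{p(x,y)}\,dy,\qquad \sigma(x,u)=\|\partial_up(x,\cdot)\|_* .
\]
The Fisher information of one transition, $\ii(\Delta)$, and that of the sample, $\ii_n$, are the symmetric matrices given by
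\[
u^\top\ii(\Delta)u=\int\sigma^2(x,u)\,\pi(dx),\qquad \ii_n=n\,\ii(\Delta_n).
\]
Write $\theta=(\alpha,\beta)$, where $b$ and $c$ depend on $\beta$ only, while $a$ and $q$ may depend on all of $\theta$. The choice $\beta=\theta$ is always allowed. Lemmas~\ref{crude} and \ref{separation} show that for small $\Delta$ and each $\eta>0$,
\begin{equation}\label{infobounds}
C^{-1}\Delta|u|^2\leq u^\top\ii(\Delta)u\leq C\Delta^{-\eta}\big(\Delta|u_\alpha|^2+|u_\beta|^2\big).
\end{equation}

\section{General asymptotic theory}\label{sec:general}
We begin with the main theorem. Its sampling condition does not refer to the jump law.

\begin{theorem}\label{main}
Suppose that, for some $\varepsilon>0$,
\begin{equation}\label{slow}
\liminf_{n\to\infty}\ n^{1-\varepsilon}\Delta_n\rho_n^2>0 .
\end{equation}
Then the model is LAN at $\theta_0$ with $r_n=\ii_n^{-1/2}$ and $\Xi_n=\ii_n^{-1/2}\partial_\theta\ell_n(\theta_0)^\top$. Any maximiser $\hat\theta_n$ of $\ell_n$ over $\overline\Theta$ is efficient, and
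\begin{equation}\label{conclusion}
\ii_n^{1/2}(\hat\theta_n-\theta_0)\tod\nn_d(0,I_d),\qquad 2\big(\ell_n(\hat\theta_n)-\ell_n(\theta_0)\big)\tod\chi^2_d .
\end{equation}
\end{theorem}

It is not assumed that $\ii(\Delta)$ converges after any rescaling. By the second part of \eqref{conclusion}, confidence regions can be formed without knowing the rate of convergence.

Faster sampling is possible when the information exceeds the lower bound in \eqref{infobounds}. Let $\lambda_n$ be the smallest eigenvalue of the $\beta$-block of $\ii(\Delta_n)$, with $\lambda_n=1$ if this block is empty, and put
\[
|u|_n=|u_\alpha|+|u_\beta|/\rho_n .
\]

\begin{theorem}\label{local}
Suppose that, for some $\varepsilon>0$,
\begin{equation}\label{resolved}
\liminf_{n\to\infty}\ n^{1-\varepsilon}\lambda_n\rho_n^2>0 .
\end{equation}
Let $U_n=\{u:|u|_n\leq n^{-\varepsilon/5}\}$, and let $\Xi_n$ be as in Theorem~\ref{main}. Then $\Xi_n\tod\nn_d(0,I_d)$ and, with $h=\ii_n^{1/2}u$,
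\begin{equation}\label{expansion}
\sup_{u\in U_n}\frac{\big|\ell_n(\theta_0+u)-\ell_n(\theta_0)-h^\top\Xi_n+\tfrac12|h|^2\big|}{1+|h|^2}\toP0 .
\end{equation}
The model is LAN with $r_n=\ii_n^{-1/2}$. Any maximiser of $\ell_n$ over $\theta_0+U_n$ is efficient, satisfies \eqref{conclusion}, and solves the score equation with probability tending to one.
\end{theorem}

Condition \eqref{resolved} says that the Cram\'er--Rao accuracy $(n\lambda_n)^{-1/2}$ is finer than the resolution $\rho_n$, by a power of $n$. The next theorem shows that \eqref{slow} is sharp.

\begin{theorem}\label{sharp}
Let $\Delta_n\to0$ and $n\Delta_n\to\infty$.
\begin{enumerate}
\item Suppose that \eqref{introslow} fails. Then there is a compound Poisson process $Z$, whose L\'evy measure has a smooth density and moments of all orders, such that the model
\[
dX_t=-X_t\,dt+dW_t+\theta\,dZ_t,\qquad X_0=0,\quad \theta\in(\tfrac12,2),
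\]
is not LAN at $\theta_0=1$ for any $r_n$. This model satisfies Assumptions~\ref{ass:coef}--\ref{ass:id} and Condition~\ref{transport}.
\item Suppose that $\liminf n\Delta_n^3=0$, and let $N^1,N^2$ be independent standard Poisson processes. Then the model
\[
dX_t=(\theta-X_t)\,dt+dW_t+(1+\theta)\,dN^1_t+(1-\theta)\,dN^2_t,\qquad X_0=0,\quad|\theta|<\tfrac12,
\]
is not LAN at $\theta_0=0$ for any $r_n$. This model satisfies Assumptions~\ref{ass:coef}--\ref{ass:id}.
\end{enumerate}
\end{theorem}

Thus \eqref{introslow} is necessary and sufficient for all models satisfying Condition~\ref{transport} to be LAN. For unrestricted jump coefficients, the threshold is determined up to a factor $n^{o(1)}$. We do not describe the limit experiments beyond these thresholds, and under \eqref{resolved} alone we make no claim about the global maximiser.

\section{Optimal rates and Fisher information}\label{sec:rates}
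In the setting of Theorems~\ref{main} and \ref{local}, the optimal rate and the efficient variance are both determined by $\ii(\Delta)$. Section~\ref{sec:standard} characterises the directions in which the information is of order $\Delta$. Section~\ref{sec:faster} deals with larger orders.

\subsection{The standard rate}\label{sec:standard}
For $\psi\in C_c^\infty(\RR^m)$, let
\[
\Gamma\psi(x)=|\partial\psi(x)\,b(x)|^2+\int_E\big(\psi(x+c(x,z))-\psi(x)\big)^2\nu(dz),
\]
and define the lower semicontinuous function
\[
\iota(x,u)=\sup_{\psi\in C_c^\infty}\big\{2\,\partial_u\LL\psi(x)-\Gamma\psi(x)\big\}\in[0,\infty].
\]
The two terms correspond to the sensitivity and the variance of a smooth estimating function in \cite[Theorem 3.2]{js}.

\begin{theorem}\label{standard}
For each $u\neq0$,
\[
\lim_{\Delta\to0}\frac{u^\top\ii(\Delta)u}{\Delta}=\int\iota(x,u)\,\pi(dx)\in(0,\infty].
\]
In particular, if $d=1$ and \eqref{slow} holds, then $\sqrt{n\Delta_n}$ is the optimal rate if and only if this integral is finite. Otherwise, the maximum likelihood estimator converges strictly faster.
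\end{theorem}

\subsection{Faster rates}\label{sec:faster}
Let $\phi(\cdot\,;\Sigma)$ be the density of $\nn_m(0,\Sigma)$. For finite $\nu$, define
\begin{equation}\label{mixture}
\bar p_\theta(x,w)=\phi\big(w;\Delta b^2(x,\theta)\big)+\Delta\int_E\int_0^1\phi\big(w-c(x,z,\theta);\Delta\Sigma_s(x,z,\theta)\big)\,ds\,\nu(dz),
\end{equation}
where
\[
\Sigma_s=s\,(I_m+\partial_xc)\,b^2(x,\theta)\,(I_m+\partial_xc)^\top+(1-s)\,b^2(x+c,\theta).
\]
The variable $s$ is the unobserved position of the jump in the sampling interval. For $m=1$, the variance $\Sigma_s$ appears in \cite[Theorem 3.1]{clement}, where the jump times are observed.

\begin{theorem}\label{formula}
Suppose that $\nu$ is finite, and put
\[
u^\top\bar\ii(\Delta)u=\iint\frac{(\partial_u\bar p)^2}{\bar p}(x,w)\,dw\,\pi(dx).
\]
Then, for each $\eta>0$,
\[
\Big|\big(u^\top\ii(\Delta)u\big)^{1/2}-\big(u^\top\bar\ii(\Delta)u\big)^{1/2}\Big|\leq C\Delta^{1/2-\eta}|u| .
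\]
The same holds for arbitrary $\nu$ if $b$ and $c$ do not depend on $x$, with $\bar p_\theta$ the density of $b(\theta)W_\Delta+\int_0^\Delta\int_Ec(z,\theta)\,(N^{\theta_0}(dt,dz)-\nu(dz)\,dt)$.
\end{theorem}

This gives the leading term of the information whenever it exceeds $\Delta$ by a power of $1/\Delta$. The following observation simplifies its evaluation.

\begin{remark}\label{overlap}
For positive functions $f_1,f_2$ and arbitrary $g_1,g_2$,
\[
\frac{g_1^2}{f_1}+\frac{g_2^2}{f_2}-\frac{(g_1+g_2)^2}{f_1+f_2}=\frac{f_1f_2}{f_1+f_2}\Big(\frac{g_1}{f_1}-\frac{g_2}{f_2}\Big)^2 .
\]
Suppose that all $L^r(f_j)$-norms of $g_j/f_j$ are at most $R(x)\Delta^{-1/2}$. By Jensen's inequality, this is so if $f_j$ is a part of the mixture \eqref{mixture} and $g_j=\partial_uf_j$ with $|u|=1$. By H\"older's inequality, the integral of the right-hand side is then at most $R(x)\Delta^{-1}(\int f_1\wedge f_2)^\tau$ for each $\tau<1$. Hence the informations of parts with separated centres add up, with an exponentially small error.
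\end{remark}

\begin{example}[Finitely many jump sizes]
Let $E$ be finite, and suppose that the vectors $c(x,z)$, $z\in E$, are at distance at least $1/R(x)$ from each other and from zero. Condition~\ref{transport} then holds by Lipschitz extension. The part of \eqref{mixture} belonging to $z$ has mass $\Delta\nu(\{z\})$, and its score is $\Delta^{-1/2}$ times a location score, plus a term of $L^2$-norm at most $R(x)$. Remark~\ref{overlap} and dominated convergence give
\[
\lim_{\Delta\to0}u^\top\ii(\Delta)u=\int\Big[\tfrac12\tr\big((b^{-2}\partial_ub^2)^2\big)+\sum_{z\in E}\nu(\{z\})\,\partial_uc^\top\mathcal J(x,z)\,\partial_uc\Big]\pi(dx),
\]
where $\mathcal J(x,z)$ is the Fisher information for location of the density $\int_0^1\phi(\cdot\,;\Sigma_s)\,ds$. If the limit is positive definite in $u_\beta$, Theorem~\ref{local} applies as soon as $n\Delta_n\geq n^\varepsilon$.

For instance, let $dX_t=-X_t\,dt+\theta\,(dW_t+dN_t)$, where $\theta>0$ and $N$ is a Poisson process with intensity $\xi$. Under \eqref{introslow},
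\[
\sqrt n\,(\hat\theta_n-\theta_0)\tod\nn\big(0,\theta_0^2/(2+\xi)\big).
\]
The bound without jumps is $\theta_0^2/2$. Jumps occur in a vanishing fraction of the intervals, yet they carry a fixed fraction of the information.
\end{example}

\begin{example}[Unknown minimal jump size]
Let $m=1$, $b=1$, $c=\theta+z$ with $\theta_0>0$, and $\nu(dz)=z^{2\kappa-1}e^{-z}\,dz$ on $(0,\infty)$, where $0<\kappa<1$. Condition~\ref{transport} holds with $v=1$. Put $f(t)=\int_0^\infty z^{2\kappa-1}\phi(t-z;1)\,dz$. Completing the square gives
\[
\big(\nu*\phi(\cdot\,;\Delta)\big)(w)=e^{\Delta/2-w}\,\Delta^{\kappa-1/2}f\big((w-\Delta)/\sqrt\Delta\big).
\]
The function $(f')^2/f$ has Gaussian decay at $-\infty$ and is $O(t^{2\kappa-3})$ at $+\infty$. The derivative of $e^{-w}$ adds only a constant to the score. Hence, by Theorem~\ref{formula}, Remark~\ref{overlap} and dominated convergence,
\[
\ii(\Delta)\sim\Delta^\kappa\int_\RR\frac{f'(t)^2}{f(t)}\,dt .
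\]
The model is LAN with optimal rate $\sqrt{n\Delta_n^\kappa}$ when $n\Delta_n^{1+\kappa}\geq n^\varepsilon$. For shifted exponential jumps, the rate is $n^{1/2}\Delta_n^{1/4}$.
\end{example}

\begin{example}[Singular jump laws]
Let $b=I_m$, $c=\theta+z$ with $\theta\in\RR^m$, and $\nu=\xi\mu$. Here $\mu$ is a probability measure whose support is compact and does not contain $-\theta_0$. By Theorem~\ref{formula} and Remark~\ref{overlap}, $\ii(\Delta)=\xi\Delta\mathcal J_\Delta+o(1)$, where $\mathcal J_\Delta\leq\Delta^{-1}I_m$ is the Fisher information for location of $\mu*\phi(\cdot\,;\Delta I_m)$.

Suppose that $\mu$ has information dimension $\mathsf d$. This means that its entropy on a grid of mesh $r$ is $(\mathsf d+o(1))\log(1/r)$. The differential entropy of $\mu*\phi(\cdot\,;\Delta I_m)$ equals the grid entropy for $r=\sqrt\Delta$, plus $m\log\sqrt\Delta+O(1)$. By de Bruijn's identity, its derivative in $\Delta$ is $\frac12\tr\mathcal J_\Delta$. Therefore
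\[
\lim_{\delta\to0}\frac1{\log(1/\delta)}\int_\delta^1\tr\ii(\Delta)\,\frac{d\Delta}{\Delta}=\xi\,(m-\mathsf d).
\]
The link between $\mathcal J_\Delta$ and dimension is known from \cite{guionnet, wu}. As shown in \cite{wu}, the quantity $\Delta\mathcal J_\Delta$ may oscillate for self-similar $\mu$. Theorem~\ref{main} applies in that case too.
\end{example}

\section{Proofs}\label{sec:proofs}
We write $A\lesssim B$ if, for each $\eta>0$, there is a function $R$ with $A\leq R(x)\Delta^{-\eta}B$. For a multi-index $\mu$, $\partial^\mu$ is the corresponding derivative in $\theta$, and $|\mu|_\beta$ is the number of differentiations in $\beta$.

\subsection{Main Lemmas}
\begin{lemma}\label{crude}
For each multi-index $\mu$ with $|\mu|\geq1$, the following holds.
\begin{enumerate}
\item $\partial^\mu p=0$ almost everywhere on $\{p=0\}$, $\int\partial^\mu p\,dy=0$, and for all $r\geq1$,
\[
\int\big|\Delta^{|\mu|_\beta/2}\,\partial^\mu p/p\big|^r\,p\,dy\leq R(x).
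\]
\item $\int\sup_{\theta\in\overline\Theta}\Delta^{|\mu|_\beta/2}|\partial^\mu p_\theta|\,dy\leq R(x)\Delta^{-(d+1)/2}$.
\item $\Delta^{|\mu|_\beta/2}\|\partial^\mu p\|_*\lesssim\sqrt\Delta$.
\end{enumerate}
\end{lemma}

The next lemma is the central estimate. It bounds the higher derivatives in terms of the information, whatever the size of the latter.

\begin{lemma}\label{key}
If $|\mu|=|\mu|_\beta\geq1$, then for all $u\in\RR^d$,
\[
\rho^{|\mu|}\,\|\partial^\mu\partial_up\|_*\lesssim\sigma(x,u)+\sqrt\Delta\,|u| .
\]
\end{lemma}

\begin{lemma}\label{lln}
Let $0\leq f_n(x)\leq R(x)\Delta_nn^{-\delta}$ for some $\delta>0$, and let $n\int f_n\,d\pi\leq C$. Then
$\sum_{i=1}^nf_n(X^n_{i-1})-n\int f_n\,d\pi\toP0$.
\end{lemma}

\begin{lemma}\label{separation}
The lower bound in \eqref{infobounds} holds. Put $H^2(x,\theta)=\int(\sqrt{p_\theta}-\sqrt p)^2\,dy$. If $n\Delta_n\geq n^\delta$ for some $\delta>0$ and all large $n$, then with probability tending to one,
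\[
\sum_{i=1}^nH^2(X_{i-1}^n,\theta)\geq C^{-1}n\Delta_n|\theta-\theta_0|^2\quad\text{for all }\theta\in\overline\Theta .
\]
\end{lemma}

\subsection{Proofs of Main Theorems}
\begin{proof}[\textbf{Proof of Theorem~\ref{local}}]
Put $\delta=\varepsilon/5$. Below, $\eta>0$ is arbitrarily small. We use repeatedly that $\Delta_n^{-\eta}\leq n^\eta$, and that the maximum of $n$ variables with bounded moments of all orders is $O_P(n^\eta)$. A subscript $i$ denotes evaluation at $(X_{i-1}^n,X_i^n)$.

\emph{Step 1: the size of local alternatives.} Let $u^\top\ii_nu=1$. By \eqref{infobounds}, $|u|\leq C(n\Delta_n)^{-1/2}$, and hence $|\ii_n^{1/2}(u_\alpha,0)|\leq Cn^\eta$. The triangle inequality gives
\[
\sqrt{n\lambda_n}\,|u_\beta|\leq|\ii_n^{1/2}(0,u_\beta)|\leq Cn^\eta .
\]
Since $\lambda_n\leq Cn^\eta$ and $\rho_n^2\leq\Delta_n$, condition \eqref{resolved} also implies $n\Delta_n\geq C^{-1}n^{\varepsilon-\eta}$. Altogether,
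\begin{equation}\label{size}
n\Delta_n|u|^2\leq C\quad\text{and}\quad|u|_n\leq Cn^{-\varepsilon/3}\qquad\text{if }u^\top\ii_nu=1 .
\end{equation}
In particular, $\ii_n^{1/2}U_n$ eventually contains any bounded set.

\emph{Step 2: the score.} Let $S_i(u)=(\partial_up/p)_i$. By Lemma~\ref{crude}(i), these are martingale differences. Take $u=\ii_n^{-1/2}h$ for a fixed unit vector $h$. By Lemma~\ref{crude}(iii), $\sigma^2(x,u)\lesssim\Delta_n|u|_n^2$. So \eqref{size} and Lemma~\ref{lln} give
\begin{equation}\label{condvar}
\sum_i\sigma^2(X_{i-1}^n,u)\toP1 .
\end{equation}
By Lemma~\ref{crude}(i), $\sum_i\EE|S_i(u)|^r\leq Cn|u|_n^r\to0$ for large $r$, which implies the Lindeberg condition. By \cite[Corollary 3.1 and Theorem 2.23]{hall}, $\sum_iS_i(u)\tod\nn(0,1)$ and $\sum_iS_i(u)^2\toP1$. The Cram\'er--Wold device and polarisation now yield $\Xi_n\tod\nn_d(0,I_d)$ and, uniformly in $u=\ii_n^{-1/2}h$,
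\begin{equation}\label{linear}
\sum_iS_i(u)=h^\top\Xi_n,\qquad\sum_iS_i(u)^2=(1+o_P(1))\,|h|^2 .
\end{equation}

\emph{Step 3: expansion of the density.} For an integer $K>2$, write
\[
\Big(\frac{p_{\theta_0+u}}{p}\Big)_i=1+S_i(u)+Q_i(u)+\epsilon_i(u),\qquad Q_i(u)=\sum_{2\leq|\mu|<K}\frac{u^\mu}{\mu!}\Big(\frac{\partial^\mu p}{p}\Big)_i .
\]
Note that $|u^\mu|\leq|u|_n^{|\mu|}\rho_n^{|\mu|_\beta}$ and $\rho_n\leq\sqrt{\Delta_n}$. Taylor's formula and Lemma~\ref{crude}(ii) give
\begin{equation}\label{rest}
\EE\sum_i\sup_{u\in U_n}|\epsilon_i(u)|\leq Cn^{1+(d+1)/2-\delta K}\to0
\end{equation}
if $K$ is fixed large enough. By Lemma~\ref{crude}(i),
\begin{equation}\label{maxsmall}
\max_i\sup_{u\in U_n}\big(|S_i(u)|+|Q_i(u)|\big)=O_P(n^{\eta-\delta})=o_P(1).
\end{equation}

\emph{Step 4: the terms of higher order.} Let $u_{(1)},\dots,u_{(d)}$ be the columns of $\ii_n^{-1/2}$, so that $u=\sum_jh_ju_{(j)}$. We claim that $Q_i(u)$ is a sum of a fixed number of terms $w(u)\,(g/p)_i$ with the following properties. The weight satisfies $|w(u)|\leq Cn^{-\delta}|h|$ on $U_n$. The function $g$ is a linear combination of derivatives of $p$ which does not depend on $u$, and for some $j$,
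\begin{equation}\label{gbound}
\|g\|_*\lesssim\sigma(x,u_{(j)})+\sqrt{\Delta_n}\,|u_{(j)}| .
\end{equation}

If $u^\mu$ contains a coordinate $u_l$ of $u_\alpha$, replace one such factor by $\sum_jh_ju_{(j),l}$, and take $g=u_{(j),l}\,\rho_n^{|\mu|_\beta}\partial^\mu p$. Then \eqref{gbound} follows from Lemma~\ref{crude}(iii). The remaining monomials of degree $k+1$ add up to $\partial_{(0,u_\beta)}^{k+1}p/(k+1)!$. Expand one of the $k+1$ directional derivatives in the same way, and take
\[
g=\rho_n^k\,\partial^\mu\partial_{(0,u_{(j),\beta})}p,\qquad|\mu|=|\mu|_\beta=k .
\]
Then \eqref{gbound} follows from Lemma~\ref{key}, since removing the $\alpha$-part of $u_{(j)}$ changes $\sigma(x,u_{(j)})$ by an amount $\lesssim\sqrt{\Delta_n}|u_{(j)}|$. In both cases, the weight is at most $C|h|$ times a positive power of $|u|_n$. This proves the claim.

The variables $(g/p)_i$ are martingale differences. By \eqref{size}, \eqref{condvar} and \eqref{gbound}, the sum of their conditional variances is $O_P(n^{2\eta})$. By Lenglart's inequality, both $\sum_i(g/p)_i$ and $(\sum_i(g/p)_i^2)^{1/2}$ are $O_P(n^\eta)$. Thus, uniformly on $U_n$,
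\begin{equation}\label{higher}
\Big|\sum_iQ_i(u)\Big|+\Big(\sum_iQ_i(u)^2\Big)^{1/2}=o_P(1)\,|h| .
\end{equation}

\emph{Step 5: conclusion.} Let $y_i=S_i(u)+Q_i(u)+\epsilon_i(u)$. By \eqref{linear}--\eqref{maxsmall} and \eqref{higher}, uniformly on $U_n$, we have $\max_i|y_i|=o_P(1)$ and
\[
\sum_iy_i=h^\top\Xi_n+o_P(1)(1+|h|),\qquad\sum_iy_i^2=|h|^2+o_P(1)(1+|h|^2).
\]
Expanding $\log(1+y_i)$ gives \eqref{expansion}, and LAN follows by Step 1.

Let $\hat h$ correspond to a maximiser. Comparison with $h=0$ in \eqref{expansion} shows that $\hat h=O_P(1)$. So the maximiser is interior with probability tending to one. Comparison with $h=\Xi_n$ then gives $|\hat h-\Xi_n|^2=o_P(1)$. Finally, inserting $\hat h$ into \eqref{expansion} shows that twice the log-likelihood ratio is $|\Xi_n|^2+o_P(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
By \eqref{infobounds}, condition \eqref{slow} implies \eqref{resolved}. Let $s_n=n^{\varepsilon/4}(n\Delta_n)^{-1/2}$. If $|u|\leq s_n$, then $|u|_n\leq Cn^{-\varepsilon/4}$, so $u\in U_n$ for large $n$. By Theorem~\ref{local}, it suffices to show that $\ell_n<\ell_n(\theta_0)$ on $\Theta_n=\{\theta\in\overline\Theta:|\theta-\theta_0|\geq s_n\}$, with probability tending to one.

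Let $\Lambda(x,y)=\sup_{\theta\in\overline\Theta}|\partial_\theta p_\theta(x,y)|$. By Lemma~\ref{crude}(ii), $\int\Lambda\,dy\leq R(x)n^{(d+2)/2}$. Take $K=d+3$, and cover $\Theta_n$ by $O(n^{Kd})$ balls of radius $n^{-K}$ with centres $\theta_j\in\Theta_n$. On the $j$th ball, $p_\theta\leq f_j:=p_{\theta_j}+n^{-K}\Lambda$. By the Cauchy--Schwarz inequality,
\[
\int\sqrt{f_jp}\,dy\leq1-\tfrac12H^2(x,\theta_j)+\Big(n^{-K}\!\int\Lambda\,dy\Big)^{1/2}\leq\exp\Big(-\tfrac12H^2(x,\theta_j)+\frac{R(x)}n\Big).
\]
Hence each of the variables
\[
M_j=\prod_{i=1}^n\big(\sqrt{f_j/p}\,\big)_i\,\exp\Big(\tfrac12H^2(X_{i-1}^n,\theta_j)-\frac{R(X_{i-1}^n)}n\Big)
\]
has expectation at most one. By Markov's inequality, $\max_jM_j\leq n^{Kd+1}$ with probability tending to one. Together with Lemma~\ref{separation}, this gives, with probability tending to one,
\[
\tfrac12\sup_{\theta\in\Theta_n}\big(\ell_n(\theta)-\ell_n(\theta_0)\big)\leq(Kd+1)\log n+\frac1n\sum_iR(X_{i-1}^n)-C^{-1}n^{\varepsilon/2}.
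\]
The right-hand side tends to $-\infty$ in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{sharp}}]
In both models, the transition law has an independent Gaussian component, so $\|P_t(x,\cdot)-P_t(x',\cdot)\|_{TV}\leq Ce^{-t}|x-x'|$ for $t\geq1$. With the moments of the jumps, this gives Assumption~\ref{ass:erg}. Assumption~\ref{ass:coef} is immediate. For Assumption~\ref{ass:id}, note that $\pi$ has a positive density and that $\LL_\theta\neq\LL$ for $\theta\neq\theta_0$. Also, $\partial_\theta\LL\psi(x)$ equals $\int z\psi'(x+z)\,\nu(dz)$ in (i) and $\psi'(x)$ in (ii). In (i), Condition~\ref{transport} holds with $v=w$.

Write $\Delta=\Delta_n$ and $T=n\Delta$, and let $\PP_\theta$ be the law of the data. The data are equivalent to the independent, identically distributed variables $Y_i=X_i^n-e^{-\Delta}X_{i-1}^n$. We use two consequences of LAN. First, $\PP_{\theta_0+r_nh_n}$ and $\PP_{\theta_0}$ are mutually contiguous for bounded $h_n$. Second, with $\Phi$ the standard normal distribution function,
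\begin{equation}\label{tv}
\sup_A|\PP_{\theta_0+r_nh}(A)-\PP_{\theta_0+r_nh'}(A)|\to2\Phi(|h-h'|/2)-1 .
\end{equation}

(i) If $T\Delta\geq1$, then $n\leq T^2$. The failure of \eqref{introslow} therefore gives a subsequence along which $T\Delta\leq T^{o(1)}$. We select sample sizes $n_k$ from it inductively, and write $T_k$ and $\delta_k$ for the corresponding values of $T$ and $\Delta$. Fix $0\leq\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$. Put $z_0=0$ and
\[
z_k=T_k^{1/(2k)},\qquad t_k=(z_kT_k)^{-1/2},\qquad\varphi_k(z)=\frac1{T_k\sqrt{\delta_k}}\,\chi^2\Big(\frac{z-z_k}{\sqrt{\delta_k}}\Big).
\]
We shall have $z_k\geq z_{k-1}+2$, so the $\varphi_k$ have disjoint supports. Then $f_k=(\sum_{j<k}\varphi_j)^{1/2}$ belongs to $C_c^\infty$. Hence there is $B_k<\infty$, depending only on $n_1,\dots,n_{k-1}$, such that
\[
\int\big(\theta^{-1/2}f_k(z/\theta)-f_k(z)\big)^2dz\leq B_k(\theta-1)^2,\qquad1\leq\theta\leq2 .
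\]
Choose $n_k$ so large that $T_k\geq2^kT_{k-1}$, with $T_0=1$, and
\begin{equation}\label{choice}
z_k\geq k\,(z_{k-1}+2+B_k),\qquad z_kt_k\geq k\sqrt{\delta_k},\qquad t_k\geq k\delta_k .
\end{equation}
This is possible, because the last two inequalities read $T^{1/(2k)}\geq k^2T\Delta$ and $k^2T^{1+1/(2k)}\Delta^2\leq1$. Let $\nu$ have the density $\sum_k\varphi_k$. It has moments of all orders, since $\sum_kT_k^{-1+r/(2k)}<\infty$ for each $r$.

Let $n=n_k$ and $k\to\infty$. Say that a jump drawn from $\varphi_j$ has type $j$. On $[0,T_k]$, the number of jumps of type $k$ is Poisson with mean one, and the probability of a jump of higher type tends to zero.

Condition on the event that all jumps have type less than $k$. Its probability does not depend on $\theta$, and tends to $e^{-1}$. The data are then a fixed function of $W$ and of a Poisson process with intensity $\theta^{-1}f_k^2(z/\theta)\,dz\,dt$. For $0\leq t\leq t_k$, the squared Hellinger distance between the conditional laws under $1+t$ and $1$ is at most $T_kB_kt_k^2=B_k/z_k\to0$. Hence
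\begin{equation}\label{notsep}
\limsup_k\ \sup_{0\leq t\leq t_k}\ \sup_A|\PP_{1+t}(A)-\PP_1(A)|\leq1-e^{-1}.
\end{equation}

Next, let $A_k$ be the event that $|Y_i-z_k|\leq z_kt_k/2$ for some $i$. With probability tending to one, each jump of type $k$ is alone in its sampling interval. For such an interval, \eqref{choice} gives
\[
Y_i=\theta z_k+O_P\big(\sqrt{\delta_k}+z_k\delta_k\big)=\theta z_k+o_P(z_kt_k).
\]
Moreover, $n_k\delta_k^3\to0$. So with probability tending to one, no interval contains three jumps, and the Gaussian parts of all the $Y_i$ are at most one in absolute value. The other intervals then have $|Y_i|\leq4(z_{k-1}+1)+1<z_k/2$. Consequently,
\begin{equation}\label{notcont}
\PP_1(A_k)\to1-e^{-1},\qquad\PP_{1+t_k}(A_k)\to0 .
\end{equation}
Suppose that LAN holds. By \eqref{notcont} and contiguity, $t_k/r_{n_k}\to\infty$. But then \eqref{notsep} contradicts \eqref{tv} for $h'=0$ and large $h$.

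(ii) Pass to a subsequence with $T\Delta^2\to0$, and suppose that LAN holds. The jump laws under $\theta$ and $-\theta$ coincide. By Girsanov's theorem, the total variation distance between $\PP_\theta$ and $\PP_{-\theta}$ tends to zero if $T\theta^2\to0$. By \eqref{tv}, $t:=T^{-1/2}=O(r_n)$, so $\PP_t$ and $\PP_0$ are mutually contiguous. Let $\PP'$ be the law of the data for the drift $-x$ and the jump sizes $1\pm t$. By Girsanov's theorem again, $\PP'$ is contiguous to $\PP_t$, and hence to $\PP_0$.

Let $\psi(y)=e^{-(y-1)^2/\Delta}$. Under both $\PP_0$ and $\PP'$, we have $\EE\psi^2(Y_1)\leq C\Delta$, so $\sum_i\psi(Y_i)$ is within $O_P(\sqrt T)$ of its mean. In $\EE\psi(Y_1)$, the event of no jump contributes equally under the two laws, and the event of several jumps contributes $O(\Delta^2)$. Suppose that there is a single jump, at distance $s\leq\Delta$ from the end of the interval. The conditional mean under $\PP'$ is then
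\[
\tfrac12\big(g(y_s+e^{-s}t)+g(y_s-e^{-s}t)\big),\qquad y_s=e^{-s}-1,
\]
and under $\PP_0$ it is $g(y_s)$. Here
\[
g(y)=(1+2\varsigma^2/\Delta)^{-1/2}\exp\big(-y^2/(\Delta+2\varsigma^2)\big),
\]
and $\varsigma^2\sim\Delta$ is the variance of the Gaussian part. Both conditional means are even in $y_s$, with second derivative $O(1/\Delta)$. Replacing $y_s$ by zero therefore changes them by $O(\Delta)$. Since $g(0)-g(e^{-s}t)\geq C^{-1}\min(1,t^2/\Delta)$, the two means of $\sum_i\psi(Y_i)$ differ by at least
\[
C^{-1}\min(T,1/\Delta)-CT\Delta .
\]
As $T\Delta^2\to0$, this is of larger order than $\sqrt T$, which contradicts contiguity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{standard}}]
For $\psi\in C_c^\infty$ and fixed $x$, the expansion \eqref{dynkin} gives
\begin{align*}
\sigma^2(x,u)&\geq2\int(\psi(y)-\psi(x))\,\partial_up\,dy-\int(\psi(y)-\psi(x))^2p\,dy\\
&=\Delta\big(2\partial_u\LL\psi(x)-\Gamma\psi(x)\big)+O(\Delta^2).
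\end{align*}
Thus $\liminf\sigma^2(x,u)/\Delta\geq\iota(x,u)$, and Fatou's lemma gives the lower bound. Positivity follows from Assumption~\ref{ass:id}.

For the upper bound, suppose that $\int\iota\,d\pi<\infty$. Regard $\nabla\psi=(\partial\psi\,b,\ \psi(x+c)-\psi(x))$ as an element of $L^2(\pi;\RR^m)\oplus L^2(\pi\otimes\nu)$. Where $\iota$ is finite, $(\partial_u\LL\psi)^2\leq\iota\,\Gamma\psi$ for all $\psi$. Hence the map
\[
\sum_jg_j\nabla\psi_j\mapsto\int\sum_jg_j\,\partial_u\LL\psi_j\,d\pi,
\]
with bounded measurable $g_j(x)$, is a well-defined linear functional of squared norm at most $\int\iota\,d\pi$. By the Riesz theorem, there is a pair $(f,k)$, of squared norm at most $\int\iota\,d\pi$, such that
\begin{equation}\label{riesz}
\partial_u\LL\psi=\partial\psi\,b\,f+\int_E\big(\psi(x+c)-\psi(x)\big)k(x,z)\,\nu(dz)\qquad\pi\text{-a.e.}
\end{equation}
for each $\psi\in C_c^\infty$. By truncation, \eqref{riesz} extends to bounded smooth functions whose derivatives have polynomial growth. In particular, it holds for $P_t\psi$.

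Let $X$ be stationary under $\theta_0$, let $\tilde N$ be the compensated Poisson measure, and put
\[
M=\int_0^\Delta f(X_t)^\top dW_t+\int_0^\Delta\!\!\int_Ek(X_{t-},z)\,\tilde N(dt,dz).
\]
It\^o's formula gives $P_\Delta^\theta\psi-P_\Delta\psi=\int_0^\Delta P_t^\theta(\LL_\theta-\LL)P_{\Delta-t}\psi\,dt$. Differentiate this at $\theta_0$, and use \eqref{riesz} to compute the covariation of $M$ with the martingale $P_{\Delta-t}\psi(X_t)$. We obtain
\[
\partial_uP_\Delta\psi(X_0)=\int_0^\Delta P_t(\partial_u\LL)P_{\Delta-t}\psi(X_0)\,dt=\EE\big(\psi(X_\Delta)M\mid X_0\big).
\]
So $(\partial_up/p)(X_0,X_\Delta)=\EE(M\mid X_0,X_\Delta)$, and $u^\top\ii(\Delta)u\leq\EE M^2\leq\Delta\int\iota\,d\pi$. The last assertions follow from Theorem~\ref{main}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{formula}}]
We use the notation of Appendix~\ref{app}, and take $|u|=1$. Let $\xi=\nu(E)<\infty$ and $a_0=a-\int c\,d\nu$. Rescale $[0,\Delta]$ to $[0,1]$. This gives a standard Wiener process $W'$ and a Poisson measure $N'$ with intensity $\Delta\,\nu(dz)\,ds$, and it leaves the Malliavin norms unchanged. For $\epsilon\in[0,1]$, let
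\[
dY^\epsilon_s=\epsilon^2a_0(Y_s^\epsilon,\theta)\,ds+\epsilon\,b(Y_s^\epsilon,\theta)\,dW'_s+\int_Ec(Y_{s-}^\epsilon,z,\theta)\,N'(ds,dz),\qquad Y_0^\epsilon=x .
\]
Treating $\epsilon$ as a further parameter, we see that $Y_1^\epsilon$ and its $\epsilon$-derivatives belong to $\bb$. For $t\in[0,1]$, define
\[
F_t=Y_1^0+\frac{Y_1^{t\sqrt\Delta}-Y_1^0}{t}=Y_1^0+\sqrt\Delta\int_0^1\partial_\epsilon Y_1^\epsilon\big|_{\epsilon=rt\sqrt\Delta}\,dr .
\]
Then $F_1=F$ and $\Delta^{-1}\partial_tF_t\in\bb$. Also $\|\partial_uF_t\|_2\lesssim\sqrt\Delta$, because $Y_1^0=x$ unless a jump occurs. If $J$ is the Jacobian of the flow of $Y^{t\sqrt\Delta}$, then $D_sF_t=\sqrt\Delta\,J_1J_s^{-1}b(Y_s^{t\sqrt\Delta},\theta)$. So $F_t$ satisfies \eqref{nondeg} uniformly in $t$, and Lemmas~\ref{calculus} and \ref{bernstein} apply to it, with $t$ as a further parameter.

Form $\den{\cdot}$ with $F_t$, put $f_t=\den1$ and $g_t=-\dv\den{\partial_uF_t}$, and let $\|g\|_{*,t}^2=\int g^2/f_t$. By Lemma~\ref{calculus},
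\[
\partial_tf_t=-\dv\den{\partial_tF_t},\qquad\partial_tg_t=-\dv\den{\partial_t\partial_uF_t}+\sum_{j,k}\partial_{y_j}\partial_{y_k}\den{\partial_uF_t^j\,\partial_tF_t^k}.
\]
Hence all $L^r(f_t)$-norms of $\partial_tf_t/f_t$ are at most $R(x)\sqrt\Delta$, and Lemma~\ref{bernstein} gives
\[
\|\partial_tg_t\|_{*,t}+\|g_t\,\partial_tf_t/f_t\|_{*,t}\lesssim\sqrt\Delta .
\]
For any $\delta>0$, the left-hand side bounds the $L^2(dy)$-norm of $\partial_t(g_t/\sqrt{f_t+\delta})$. Integrate over $t$ and let $\delta\to0$. Since $\partial_up=g_1+\den{\partial_uL}$ at $t=1$, and $\|\partial_uL\|_2\leq C\sqrt\Delta$, we get
\begin{equation}\label{interp}
\big|\sigma(x,u)-\|g_0\|_{*,0}\big|\lesssim\sqrt\Delta .
\end{equation}

Given $N'$, the variable $F_0$ is Gaussian. Its law is $\nn_m(x,\Delta b^2)$ if there is no jump, and $\nn_m(x+c,\Delta\Sigma_s)$ if there is one jump, at time $s$. Let $A$ be the event of two or more jumps, so that $\PP(A)\leq C\Delta^2$. With $w=y-x$,
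\[
f_0=e^{-\xi\Delta}\bar p+\den{1_A},\qquad g_0=e^{-\xi\Delta}\partial_u\bar p-\dv\den{1_A\partial_uF_0}.
\]
By \eqref{holder} and Lemma~\ref{bernstein}, the last term of $g_0$ has norm $\lesssim\sqrt\Delta$. Once it is removed, Remark~\ref{overlap} with $g_2=0$ shows that removing $\den{1_A}$ from $f_0$ changes the squared norm by an amount $\lesssim\Delta$. The same is true of removing the factor $e^{-\xi\Delta}$. Thus \eqref{interp} holds with $(\int(\partial_u\bar p)^2/\bar p\,dw)^{1/2}$ in place of $\|g_0\|_{*,0}$. Minkowski's inequality in $L^2(\pi)$ completes the proof for finite $\nu$.

If $b$ and $c$ do not depend on $x$, define $Y^\epsilon$ with $a$ and the compensated measure in place of $a_0$ and $N'$. Then $\|\partial_uY_1^0\|_2\leq C\sqrt\Delta$, and $F_0-x$ has density $\bar p_\theta$. So \eqref{interp} gives the result directly.
\end{proof}

\subsection{Proofs of Main Lemmas}
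The notation of Appendix~\ref{app} is used throughout this section.

\begin{proof}[\textbf{Proof of Lemma~\ref{crude}}]
We have $p_\theta=\den L$. By Lemma~\ref{calculus} and \eqref{small}, the operators $\partial_{\alpha_l}$ and $\sqrt\Delta\,\partial_{\beta_l}$ map the class $\{\den G:G\in\bb\}$ into itself. Hence $\Delta^{|\mu|_\beta/2}\partial^\mu p_\theta=\den G$ for some $G\in\bb$. Now $\int|\den G|\,dy\leq\EE|G|$, and Sobolev's inequality
\[
\sup_{\overline\Theta}|f|\leq C\sum_{|\mu'|\leq d+1}\int_\Theta|\partial^{\mu'}f|\,d\theta
\]
gives (ii). This justifies differentiation of $\int p_\theta\,dy=1$. The rest of (i) follows from \eqref{condexp}.

For (iii), iterate \eqref{thetarule}. Suppressing coordinate indices, we find that $\partial^\mu p$ is a finite sum of terms
\begin{equation}\label{faa}
\pm\,\partial_y^{\,l}\den{\partial^{\mu_0}L\ \partial^{\mu_1}F\cdots\partial^{\mu_l}F},\qquad\mu_0+\dots+\mu_l=\mu,\quad\mu_1,\dots,\mu_l\neq0 .
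\end{equation}
At least one factor is differentiated. By \eqref{small} and \eqref{holder}, the product has $L^2$-norm $\lesssim\sqrt\Delta$. By Lemma~\ref{bernstein}, the term \eqref{faa} therefore has norm $\lesssim\Delta^{(1-l)/2}$.

Let $j$ be the number of indices among $\mu_1,\dots,\mu_l$ that involve $\alpha$. Then $l\leq|\mu|_\beta+j$. If $j=0$, the bound just obtained is sufficient. If $j\geq1$, the product is $\Delta^j$ times an element of $\bb$, so the norm is at most $R(x)\Delta^{j-l/2}\leq R(x)\Delta^{(1-|\mu|_\beta)/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{key}}]
Let $|u|=1$, $k=|\mu|$ and $\sigma=\sigma(x,u)$. By Lemma~\ref{crude}(iii), $\Delta^k\|\partial^\mu\partial_up\|_*\lesssim\Delta^{k/2}\leq\sqrt\Delta$. This settles the case $\rho=\Delta$.

Suppose now that Condition~\ref{transport} holds. Call a function \emph{admissible} if its norm is $\lesssim\Delta^{-k/2}(\sigma+\sqrt\Delta)$. We must show that $\partial^\mu\partial_up$ is admissible. Write $\partial^\mu=\partial_{e_1}\cdots\partial_{e_k}$ with coordinate vectors $e_i$, and expand $\partial^\mu\partial_up$ as in \eqref{faa}. The terms with $l\leq k$ have norm $\lesssim\Delta^{(1-k)/2}$, so they are admissible. Since $L=1$ at $\theta_0$, what remains is, up to sign,
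\[
\sum_{j_0,\dots,j_k}\partial_{y_{j_0}}\cdots\partial_{y_{j_k}}\den{\partial_uF^{j_0}\,\partial_{e_1}F^{j_1}\cdots\partial_{e_k}F^{j_k}}.
\]

Let $V_i$ be the function given by Lemma~\ref{velocity} for $e_i$. Replace the factors $\partial_{e_i}F$ by $V_i(F)$, one at a time. By Lemma~\ref{velocity} and \eqref{holder}, each replacement changes the product by an element of $\bb$ with $L^2$-norm $\lesssim\sqrt\Delta\,(\sigma+\sqrt\Delta)$. By Lemma~\ref{bernstein} with $k+1$ derivatives, the resulting change is admissible. We are left with
\[
\sum_{j_0,\dots,j_k}\partial_{y_{j_0}}\cdots\partial_{y_{j_k}}\big(\Psi\,\den{\partial_uF^{j_0}}\big),\qquad\Psi=V_1^{j_1}\cdots V_k^{j_k}.
\]

Apply Leibniz' rule. If $j\geq1$ derivatives fall on $\Psi$, then \eqref{Vbounds} and Lemma~\ref{bernstein} show that the term has norm
\[
\lesssim\Delta^{(1-j)/2}\,\Delta^{-(k+1-j)/2}\sqrt\Delta=\Delta^{-k/2}\sqrt\Delta,
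\]
so it is admissible. The other terms are $\Psi\,\partial_{y_{j_1}}\cdots\partial_{y_{j_k}}g$, where
\[
g=\dv\den{\partial_uF}=\den{\partial_uL}-\partial_up .
\]
The first expression shows that $\sqrt\Delta\,g=\den G$ with $G\in\bb$. The second shows that $\|g\|_*\leq\sigma+C\sqrt\Delta$. By Lemma~\ref{bernstein},
\[
\|\Psi\,\partial_y^kg\|_*\lesssim\Delta^{-(k+1)/2}\big(\sqrt\Delta\,\|g\|_*+\Delta\big)\lesssim\Delta^{-k/2}(\sigma+\sqrt\Delta).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lln}}]
By Assumption~\ref{ass:erg}, $\pi$ has moments of all orders. For $\eta>0$, we have $\PP(\max_i|X_i^n|>n^\eta)\to0$ and $n\int_{|x|>n^\eta}f_n\,d\pi\to0$. So we may assume that $f_n$ vanishes for $|x|>n^\eta$. Then $f_n\leq C\Delta_nn^{C\eta-\delta}$, with $C$ independent of $\eta$.

For the stationary process, Assumption~\ref{ass:erg} gives
\[
\big|\operatorname{Cov}(f_n(X_0),f_n(X_t))\big|\leq C\Delta_nn^{C\eta-\delta}e^{-t/C}\int f_n\,d\pi .
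\]
The variance of the sum is thus at most $Cn^{C\eta-\delta}$, which tends to zero for small $\eta$. For the given initial law, the terms up to time $\log n$ contribute $O(n^{C\eta-\delta}\log n)=o(1)$. The law of the process after that time is within $o(1)$ of the stationary law in total variation. The result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{separation}}]
The set $\mathcal K=\{(r,u):r\geq0,\ |u|=1,\ \theta_0+ru\in\overline\Theta\}$ is compact. For $\psi\in C_c^\infty$, the function
\[
g_\psi(x,r,u)=\int_0^1\partial_u\LL_{\theta_0+tru}\psi(x)\,dt
\]
is continuous on $\RR^m\times\mathcal K$, and $rg_\psi=(\LL_{\theta_0+ru}-\LL)\psi$. By Assumption~\ref{ass:id} and compactness, there are finitely many $\psi_j$ and a closed ball $B$ such that $f=1_B\sum_jg_{\psi_j}^2$ satisfies $\int f(x,r,u)\,\pi(dx)\geq C^{-1}$ on $\mathcal K$.

Let $x\in B$, $\theta=\theta_0+ru$ and $\psi=\psi_j$. By \eqref{dynkin},
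\[
\int(\psi(y)-\psi(x))(p_\theta-p)\,dy=r\Delta\big(g_\psi+O(\Delta)\big),\qquad\int(\psi(y)-\psi(x))^2(p_\theta+p)\,dy\leq C\Delta .
\]
Apply the Cauchy--Schwarz inequality to the first integral, and to its derivative at $r=0$. This gives, for all $x$,
\[
H^2(x,\theta)\geq C^{-1}r^2\Delta\big(f(x,r,u)-C\Delta^2\big),\qquad\sigma^2(x,u)\geq C^{-1}\Delta\big(f(x,0,u)-C\Delta^2\big).
\]
The second inequality proves the lower bound in \eqref{infobounds}. By Lemma~\ref{lln} with $f_n=f/n$, the averages $n^{-1}\sum_if(X_{i-1}^n,r,u)$ converge in probability to $\int f\,d\pi$. By equicontinuity, they do so uniformly on $\mathcal K$. The first inequality now completes the proof.
\end{proof}

\appendix
\section{Auxiliary Results}\label{app}
Appendix~\ref{app:ibp} sets up the integration by parts formula, and Appendix~\ref{app:ineq} proves the two inequalities behind Lemma~\ref{key}.

\subsection{Integration by Parts}\label{app:ibp}
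Let $N$ be a Poisson random measure with intensity $\nu(dz)\,dt$, and let $\tilde N$ be its compensated version. Let $Y_t$ solve \eqref{sde} with $N$ in place of $N^\theta$ and with $Y_0=x$. Let
\[
L_t=1+\int_0^t\int_EL_{s-}\big(q(z,\theta)-1\big)\tilde N(ds,dz).
\]
Put $F=Y_\Delta$ and $L=L_\Delta$. By Girsanov's theorem, $P_\Delta^\theta\psi(x)=\EE(L\psi(F))$. At $\theta_0$, we have $L=1$.

Let $D$ be the Malliavin derivative with respect to $W$ alone, with $N$ held fixed. Denote by $\bb$ the algebra of families $G=G(\Delta,x,\theta)$ which are smooth in $\theta$ and in the Malliavin sense, and which satisfy
\[
\big\|\,|D^k\partial^\mu G|\,\big\|_r\leq R(x)\qquad\text{for all }k,\mu,r .
\]
Here $|\cdot|$ is the Hilbert--Schmidt norm. We allow $G$ to take values in a Hilbert space. A variable defined only at $\theta_0$ is regarded as constant in $\theta$.

We use the following standard fact about stochastic flows; see \cite{bichteler, kunita}. \emph{Under Assumption~\ref{ass:coef}, the variables $Y_t$, $L_t$, $J_t=\partial_xY_t$ and $J_t^{-1}$ belong to $\bb$, uniformly in $t\leq\Delta$, and}
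\[
D_sF=J_\Delta J_s^{-1}b(Y_s,\theta)\quad(s\leq\Delta),\qquad\partial_\alpha F=\int_0^\Delta J_\Delta J_s^{-1}\partial_\alpha a(Y_s,\theta)\,ds .
\]
The moment bounds hold because $L$, $J$, $J^{-1}$ and all the derivatives solve linear equations. The homogeneous coefficients of these equations are bounded by $C$ or $\zeta(z)$, and their forcing terms have polynomial growth in quantities of lower order. The Burkholder--Davis--Gundy and Gronwall inequalities thus apply inductively.

The Malliavin matrix is $\gamma_F=\int_0^\Delta D_sF\,(D_sF)^\top ds$. By Jensen's inequality, the operator norm of $\Delta\gamma_F^{-1}$ is at most $\Delta^{-1}\int_0^\Delta|(D_sF)^{-1}|^2ds$. Consequently,
\begin{equation}\label{nondeg}
F\in\bb,\qquad\Delta^{-1/2}DF\in\bb,\qquad\Delta\gamma_F^{-1}\in\bb .
\end{equation}
The $\theta$-derivatives of $Y_t$ and $L_t$ start at zero. Together with the formula for $\partial_\alpha F$, this gives
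\begin{equation}\label{small}
\|\partial^\mu F\|_2\leq R(x)\sqrt\Delta,\quad\|\partial^\mu L\|_2\leq C\sqrt\Delta\quad(|\mu|\geq1),\qquad\Delta^{-1}\partial_\alpha F\in\bb .
\end{equation}
For $\psi\in C_c^\infty$, two applications of It\^o's formula yield
\begin{equation}\label{dynkin}
P_\Delta^\theta\psi(x)=\psi(x)+\Delta\LL_\theta\psi(x)+\int_0^\Delta(\Delta-t)\,\EE\big(L_t\,\LL_\theta^2\psi(Y_t)\big)\,dt .
\end{equation}
The last term and its $\theta$-gradient are bounded by $R(x)\Delta^2$.

\begin{lemma}\label{calculus}
Let $F$ satisfy \eqref{nondeg}, and let $G\in\bb$. The measure $A\mapsto\EE(G1_A(F))$ has a density $\den G$ which is smooth in $(y,\theta)$. For each $j$, there is $G_j\in\bb$ such that $\sqrt\Delta\,\partial_{y_j}\den G=\den{G_j}$. Moreover,
\begin{equation}\label{thetarule}
\partial_u\den G=\den{\partial_uG}-\dv\den{G\,\partial_uF}.
\end{equation}
\end{lemma}

\begin{proof}
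Let $D^*$ be the divergence operator, and put $G_j=-\sqrt\Delta\,D^*\big(G\sum_k(\gamma_F^{-1})_{jk}DF^k\big)$. Apply \cite[Propositions 1.5.7 and 2.1.4]{nualart} conditionally on $N$. With \eqref{nondeg}, they show that $G_j\in\bb$, and that $\sqrt\Delta\,\EE(G\,\partial_j\psi(F))=-\EE(G_j\psi(F))$ for $\psi\in C_c^\infty$. This is the first formula, in the sense of distributions. Differentiation of $\EE(G\psi(F))$ gives \eqref{thetarule} in the same sense. By iteration, all derivatives in $(y,\theta)$ are finite measures, and Sobolev's embedding gives smoothness.
\end{proof}

At $\theta_0$, we have $p=\den1$, and
\begin{equation}\label{condexp}
\den G(y)=\EE(G\mid F=y)\,p(y),\qquad\text{so that}\quad\|\den G\|_*\leq\|G\|_2 .
\end{equation}

\subsection{Inequalities}\label{app:ineq}
From now on, $\theta=\theta_0$. If all moments of $A$ and $B$ are bounded by functions $R(x)$, then H\"older's inequality gives
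\begin{equation}\label{holder}
\|AB\|_2\leq R(x)\|A\|_2^\tau\quad\text{for each }\tau\in[0,1),\qquad\text{and hence}\quad\|AB\|_2\lesssim\|A\|_2+\Delta .
\end{equation}
The second form follows from the first because $s^\tau\leq\Delta^{\tau-1}(s+\Delta)$ for $s\geq0$.

The point of the next lemma is that its right-hand side contains $\|\den G\|_*$, which may be far smaller than $\|G\|_2$.

\begin{lemma}\label{bernstein}
Let $F$ satisfy \eqref{nondeg}, let $p=\den1$, and let $G\in\bb$. Let $\psi$ be a function, possibly depending on $x$ and $\Delta$, with $\|\psi(F)\|_r\leq R(x)$ for all $r$. Then every partial derivative of order $k\geq0$ satisfies
\[
\|\psi\,\partial_y^k\den G\|_*\lesssim\Delta^{-k/2}\big(\|\den G\|_*+\Delta\big).
\]
\end{lemma}

\begin{proof}
Let $\partial=\sqrt\Delta\,\partial_{y_j}$. By Lemma~\ref{calculus}, $\partial$ preserves the class $\mathcal G=\{\den G:G\in\bb\}$. By \eqref{condexp} and \eqref{holder},
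\begin{equation}\label{multiplier}
\|\psi g\|_*\leq R(x)\|g\|_*^\tau\qquad\text{for }g\in\mathcal G,\ \tau\in[0,1).
\end{equation}
This applies in particular to $\psi=\partial p/p$.

Call $\tau\in[0,1)$ \emph{good} if, for each $g\in\mathcal G$, there is a function $R$ with $\|\partial g\|_*\leq R(x)\|g\|_*^\tau$. Clearly $0$ is good. The elements of $\mathcal G$ and their derivatives are bounded and integrable in $y$. So for $\delta>0$, integration by parts gives
\[
\int\frac{(\partial g)^2}{p+\delta}\,dy=-\int\frac{g\,\partial^2g}{p+\delta}\,dy+\int\frac{g\,\partial g\,\partial p}{(p+\delta)^2}\,dy .
\]
Recall that $g$ and $\partial g$ vanish almost everywhere on $\{p=0\}$. Apply the Cauchy--Schwarz inequality and let $\delta\to0$ to obtain
\[
\|\partial g\|_*^2\leq\|g\|_*\Big(\|\partial^2g\|_*+\big\|(\partial p/p)\,\partial g\big\|_*\Big).
\]
Suppose that $\tau$ is good. Applying this property and \eqref{multiplier} to $\partial g\in\mathcal G$, we bound the bracket by $R(x)\|\partial g\|_*^\tau$. Hence $1/(2-\tau)$ is good. By induction, $l/(l+1)$ is good for every integer $l\geq0$.

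Use this $k$ times, and then \eqref{multiplier}. We get $\Delta^{k/2}\|\psi\,\partial_y^kg\|_*\leq R(x)\|g\|_*^\tau$ with $\tau$ arbitrarily close to one. The lemma follows as in \eqref{holder}.
\end{proof}

The last lemma shows that, under Condition~\ref{transport}, the derivative of $F$ in $\theta$ is nearly a function of $F$.

\begin{lemma}\label{velocity}
Suppose that Condition~\ref{transport} holds, and let $e\in\RR^d$ be a coordinate vector. There is a smooth function $V:\RR^m\to\RR^m$, depending on $x$ and $\Delta$, such that $V(F)\in\bb$ and, for all $j\geq1$ and $\eta>0$,
\begin{equation}\label{Vbounds}
|V(y)|\leq R(x)R(y),\qquad|\partial_y^jV(y)|\leq R(x)R(y)\,\Delta^{(1-j)/2-\eta}.
\end{equation}
Furthermore, for all unit vectors $u$,
\[
\big\|\,|\partial_eF-V(F)|\ |\partial_uF|\,\big\|_2\lesssim\sqrt\Delta\,\sigma(x,u)+\Delta .
\]
\end{lemma}

\begin{proof}
Let $V$ be the convolution of $y\mapsto v(x,y-x)e$ with a smooth, compactly supported probability kernel of bandwidth $\sqrt\Delta$. The H\"older bounds on $v$ give \eqref{Vbounds}, as well as
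\begin{equation}\label{Vclose}
|V(y)-v(x,y-x)e|\leq R(x)R(y)\,\Delta^{1/2-\eta}.
\end{equation}
In the chain rule for $D^kV(F)$, the factor $\partial^jV(F)$ is multiplied by $j$ Malliavin derivatives of $F$, each of order $\sqrt\Delta$. So $V(F)\in\bb$.

Put $A_t=\partial_eY_t-V(Y_t)$, $U_t=\partial_uY_t$ and $\omega_t=\sqrt\Delta+|Y_t-x|+|\partial_\theta Y_t|$ for $t\leq\Delta$. For a process $S$, write
\[
dS_t=S_t^a\,dt+S_t^b\,dW_t+\int_ES_t^c(z)\,\tilde N(dt,dz).
\]
In the pathwise bounds below, processes are taken at $t-$, and $\lesssim$ may also hide a polynomial in $|Y_{t-}|$ and $|\partial_\theta Y_{t-}|$. We have $\|\omega_t\|_2\leq R(x)\sqrt\Delta$. By \eqref{holder}, $\omega_t$ times any such polynomial therefore has $L^2$-norm $\lesssim\sqrt\Delta$.

The equation for $\partial_\theta Y$, It\^o's formula, \eqref{Vbounds} and \eqref{Vclose} give
\begin{align*}
|U|&\leq\omega, & |U^a|&\lesssim1, & |U^b|&\lesssim|\partial_ub(x)|+\omega, & |U^c|&\lesssim\zeta,\\
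|A|&\lesssim|v(x,0)|+\omega, & |A^a|&\lesssim\Delta^{-1/2}, & |A^b|&\lesssim1, & |A^c|&\lesssim\zeta .
\end{align*}
The value of $A$ immediately after a jump is
\[
A+A^c=\big(I_m+\partial_xc(Y,z)\big)\partial_eY+\partial_ec(Y,z)-V\big(Y+c(Y,z)\big).
\]
It differs from $\partial_ec(x,z)-V(x+c(x,z))$ by an amount $\lesssim\omega(1+\zeta)$. By Condition~\ref{transport} and \eqref{Vclose}, the latter quantity is $\lesssim\sqrt\Delta\,(1+\zeta)$. Hence
\[
|A+A^c|\lesssim\omega\,(1+\zeta).
\]
For the product $S$ of a coordinate of $A$ and a coordinate of $U$, it follows that
\begin{align*}
|S^a|&=\Big|A^aU+AU^a+A^b\cdot U^b+\int A^cU^c\,d\nu\Big|\lesssim1+\Delta^{-1/2}\omega,\\
|S^b|&=|A^bU+AU^b|\lesssim\omega+|v(x,0)|\,|\partial_ub(x)|,\\
|S^c|&=|(A+A^c)U^c+A^cU|\lesssim\omega\,\zeta .
\end{align*}
Since $S_0=0$, the It\^o isometry gives
\begin{equation}\label{product}
\|S_\Delta\|_2\lesssim\Delta+\sqrt\Delta\,|v(x,0)|\,|\partial_ub(x)| .
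\end{equation}

Suppose that $\nu(E)=\infty$. As $c(x,\cdot)$ and $\partial_\theta c(x,\cdot)$ are square-integrable, both tend to zero along some sequence in $E$. By continuity, $v(x,0)=0$, and \eqref{product} proves the lemma.

Suppose that $\nu(E)<\infty$. By \eqref{product}, it suffices to show that
\begin{equation}\label{bcontrol}
|\partial_ub(x)|\lesssim\sigma(x,u)+\sqrt\Delta .
\end{equation}
Write $b=b(x)$. The jump integrals now have $L^1$-norm at most $R(x)\Delta$, so
\[
\|F-x-bW_\Delta\|_1+\|\partial_uF-\partial_ub\,W_\Delta\|_1\lesssim\Delta .
\]
For a unit vector $w\in\RR^m$, let $\psi(y)=\cos(w^\top b^{-1}(y-x)/\sqrt\Delta)$. Then $|\int\psi\,\partial_up\,dy|\leq\sigma(x,u)$. On the other hand,
\[
\int\psi\,\partial_up\,dy=\EE\big(\psi(F)\,\partial_uL\big)+\EE\big(\partial\psi(F)\,\partial_uF\big).
\]
The first term is at most $C\sqrt\Delta$ in absolute value. In the second, replace $\partial_uF$ by $\partial_ub\,W_\Delta$, and then $F$ by $x+bW_\Delta$. Since the sine is bounded and Lipschitz, H\"older's inequality shows that the error is $\lesssim\sqrt\Delta$. What remains is
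\[
-\EE\big(\sin(w^\top W_1)\,w^\top b^{-1}\partial_ub\,W_1\big)=-\exp(-\tfrac12)\,w^\top b^{-1}\partial_ub\,w .
\]
So the symmetric part $M$ of $b^{-1}\partial_ub$ satisfies $|M|\lesssim\sigma(x,u)+\sqrt\Delta$. Finally, $\partial_ub$ is symmetric, and hence
\[
|M|\,|\partial_ub|\geq\tr(M\,\partial_ub)=\tr\big(b^{-1}(\partial_ub)^2\big)\geq|\partial_ub|^2/|b| .
\]
This proves \eqref{bcontrol}.
\end{proof}

\end{document}
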